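\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}

\title{Mean-Variance Markov Decision Processes with Global Guarantees in Deterministic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns finite ergodic Markov decision processes (MDPs) in which one maximizes the long-run mean of the reward minus $\beta$ times its steady-state variance. The policy iteration of Xia (2020) stops at a policy that no other policy beats by more than $\beta$ times the squared difference of their means. The known algorithms that remove this square term have exponential bounds. We show that the term can be multiplied by any $\eps\in(0,1)$ by solving $\eps^{-1/2}$ times a polynomial number of standard MDPs. The algorithm is deterministic, and the count is a worst-case bound independent of $\beta$. Its output is an exact local optimum with a relative error guarantee. The same algorithm finds an exact global optimum for a weight $\beta'$ with $0\le 1/\beta'-1/\beta\le 2\eps R$, where $R$ is the range of the rewards. It also gives a fully polynomial approximation scheme for minimizing the variance under a mean constraint, with an exactly Pareto efficient output. Finally, we show that the factor $\eps^{-1/2}$ is optimal for methods based on the same auxiliary MDPs, and that the original policy iteration can take exponentially many steps even when return times are bounded.
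\end{abstract}

\section{Introduction}\label{section_intro}

The average reward of a Markov decision process (MDP) says nothing about how much the reward fluctuates. Following \citet{Markowitz52}, one can judge a policy $u$ by both its long-run mean $\mu_u$ and its steady-state variance $\sigma_u$. The usual goals are to maximize $J_\beta(u)=\mu_u-\beta\sigma_u$ for a weight $\beta>0$, and to find Pareto efficient policies. Dynamic programming does not apply directly, because the variance is measured about a mean that depends on the whole policy.

One line of work uses mathematical programming over state-action frequencies \citep{Filar89,Sobel94,Chung94,Huang94}. It leads to exact parametric methods, which come with no polynomial bound. \citet{Brazdil17} place the associated threshold problem in NP and approximate it with additive error. The objective is a quadratic with one nonconvex direction. Over general polytopes such programs are NP-hard \citep{Pardalos91}, but they can be approximated on a grid \citep{Vavasis92}. In our setting, a grid of $O(\eps^{-1/2})$ points gives the error $\eps\beta R^2$, where $R$ is the range of the rewards. Very recently it was shown that an exact local optimum of such a program can be found in polynomial time \citep[Theorem~5.1]{QP26}. That statement makes no comparison with distant feasible points.

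A second line of work uses policy iteration. \citet{Xia20} derives a performance difference formula and an algorithm that we call \emph{mean-variance policy iteration} (MVPI). The main theorem of that paper, Theorem~4, states that MVPI converges to a local optimum. \citet{Zhang21} study a related scheme. \citet{Hu25} extend MVPI to teams, observe that ties can stop it short of a local optimum, and leave its worst-case complexity open. The closest work to ours is \citet{XiaMa23}, who point out that a local optimum need not be Pareto efficient. They find a global optimum by solving at most $2A^S+1$ standard MDPs, where $S$ and $A$ are the numbers of states and actions.

In this paper, we obtain global guarantees, several of them exact, at polynomial cost. The policy $d$ at which MVPI stops satisfies
\[
J_\beta(u)-J_\beta(d)\le \beta(\mu_u-\mu_d)^2\qquad\text{for all }u.
\]
For every $\beta>0$ and $\eps\in(0,1)$, we compute a deterministic policy $d$ with
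\begin{equation}\label{eq_main}
J_\beta(u)-J_\beta(d)\le \eps\beta\min\{(\mu_u-\mu_d)^2,\ \sigma_u\}\qquad\text{for all }u.
\end{equation}
This takes $O((L^2+SA)/\sqrt\eps)$ standard MDPs, where $L$ is polynomial in the size of the model and independent of $\beta$ and $\eps$. We use no randomization and make no genericity or mixing-rate assumption.

Our contributions are the following. Theorem~\ref{thm_main} proves (\ref{eq_main}) and shows that $d$ is an exact local optimum, which is also Pareto efficient if $\eps\beta R<1$. Unlike a grid error, the error in (\ref{eq_main}) vanishes quadratically at the output, so it can be traded for a small change of the weight. Theorem~\ref{thm_global} uses this to find an \emph{exact global optimum} for a nearby weight. Theorem~\ref{thm_markowitz} gives a fully polynomial approximation scheme for Markowitz's constrained problem, whose output is \emph{exactly} efficient. Theorem~\ref{thm_slow} shows that MVPI can need $2^{\Omega(S)}$ steps, and Theorem~\ref{thm_lower} shows that the factor $\eps^{-1/2}$ in Theorem~\ref{thm_main} is optimal in an oracle model. We do not claim a polynomial algorithm for the exact global optimum at an arbitrary prescribed weight.

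Several ingredients are borrowed. The auxiliary MDPs are the pseudo mean problems of \citet{Xia16} and \citet{XiaMa23}. Probing a separator and keeping the side that holds the best point is the local search method of \citet{Llewellyn89}. What we add is a separator spread over all scales, which keeps control of the discarded side. The passage between quadratic penalties and linear changes of the objective is in the spirit of the variational principles of \citet{Stegall78} and \citet{Borwein87}. The sources of our examples are given where they are constructed.

Section~\ref{section_model} states the problem. Section~\ref{section_result} shows what follows from a smaller square term. Section~\ref{section_algo} presents the algorithm and the main theorems. Section~\ref{section_example} contains the lower bounds, and Section~\ref{section_conclusion} concludes.

\section{Problem Formulation}\label{section_model}

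The MDP has $S$ states, $A$ actions, transition probabilities $p^a(i,j)$ and rewards $r(i,a)$. Let $\underline r$ and $\overline r$ be the smallest and largest rewards, and suppose that $R:=\overline r-\underline r>0$. A \emph{policy} is stationary and possibly randomized. The set of deterministic policies is $\mathcal D$. We keep the standing assumption of \citet{Xia20}.

\begin{assumption}\label{assumption1}
Every $d\in\mathcal D$ induces an ergodic Markov chain.
\end{assumption}

Let $x_u(i,a)$ be the steady-state probability of the pair $(i,a)$ under policy $u$. The map $u\mapsto x_u$ is a continuous bijection onto the polytope
\[
\mathcal X=\Big\{x\ge0:\ \sum_{i,a}x(i,a)=1,\ \ \sum_a x(j,a)=\sum_{i,a}p^a(i,j)x(i,a)\ \ \forall j\Big\},
\]
and it maps $\mathcal D$ onto the vertices \citep[Section~8.8]{Puterman94}. We identify $u$ with $x_u$. The mean, the variance and the combined metric are
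\[
\mu_u=\sum_{i,a}x_u(i,a)r(i,a),\qquad
\sigma_u=\sum_{i,a}x_u(i,a)[r(i,a)-\mu_u]^2,\qquad
J_\beta(u)=\mu_u-\beta\sigma_u .
\]

\begin{definition}
A policy $d$ is a \emph{global optimum} for $\beta$ if $J_\beta(u)\le J_\beta(d)$ for all policies $u$. It is a \emph{local optimum} if this holds for all $u$ whose action probabilities are sufficiently close to those of $d$.
\end{definition}

This is local optimality in the randomized policy space of \citet{Xia20}. It implies local optimality in the mixed policy space of that paper, since mixed policies are particular randomized policies.

\begin{definition}
A policy $u$ \emph{dominates} $d$ if $\mu_u\ge\mu_d$ and $\sigma_u\le\sigma_d$, with at least one strict inequality. A policy is \emph{efficient} if no policy dominates it.
\end{definition}

For $y\in\mathbb R$, the \emph{auxiliary problem} $\mathcal M(y)$ is the standard MDP that minimizes the average cost
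\begin{equation}\label{eq_aux}
\sum_{i,a}x_u(i,a)[r(i,a)-y]^2=\sigma_u+(\mu_u-y)^2 .
\end{equation}
It can be solved by classical policy iteration, or in polynomial time as a linear program over $\mathcal X$.

Let $\delta\in(0,R]$ be a lower bound on the distance between any two distinct means of deterministic policies, and put
\begin{equation}\label{eq_L}
L:=\lceil\log_2(2R/\delta)\rceil .
\end{equation}
In statements about running time, all inputs are rational and written in binary. Let $Q$ be a common denominator of the transition probabilities and rewards. Cramer's rule, applied to the balance equations, shows that $\mu_d$ has denominator at most $S!\,Q^S$ for every $d\in\mathcal D$. We may therefore take $\delta=(S!\,Q^S)^{-2}$, and $L$ is polynomial in the size of the model.

\section{Sensitivity-Based Optimization}\label{section_result}

We first compare policies at a fixed weight, and then let the weight vary. For use in Theorem~\ref{thm_markowitz}, we work with a nonempty polytope $\mathcal Y\subseteq\mathcal X$ with vertex set $\mathcal V$. We suppose that its means lie in an interval $I=[z_0,z_0+R]$, and that distinct means of vertices are at least $\delta$ apart, where $0<\delta\le R$. Solving $\mathcal M(y)$ then means finding a vertex of $\mathcal Y$ that minimizes (\ref{eq_aux}). Except in the proof of Theorem~\ref{thm_markowitz}, we use only the case $\mathcal Y=\mathcal X$, $\mathcal V=\mathcal D$ and $I=[\underline r,\overline r]$.

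\subsection{Performance Difference at a Fixed Weight}

Fix $d\in\mathcal D$. Let $g$ be its bias for the reward $f(i,a)=r(i,a)-\beta[r(i,a)-\mu_d]^2$, and put $q(i,a)=f(i,a)+\sum_jp^a(i,j)g(j)$. Lemma~1 of \citet{Xia20} states that every $d'\in\mathcal D$, with stationary distribution $\pi'$, satisfies
\begin{equation}\label{eq_dif}
J_\beta(d')-J_\beta(d)=\sum_i\pi'(i)\big[q(i,d'(i))-q(i,d(i))\big]+\beta(\mu_{d'}-\mu_d)^2 .
\end{equation}
MVPI replaces each $d(i)$ by a maximizer of $q(i,\cdot)$, keeps $d(i)$ in case of a tie, and stops when nothing changes. So each of its steps from $d$ to $d'$ satisfies
\begin{equation}\label{eq_step}
J_\beta(d')-J_\beta(d)\ge\beta(\mu_{d'}-\mu_d)^2 .
\end{equation}
When it stops, the sum in (\ref{eq_dif}) is nonpositive for every $d'$, and only the square term can give an improvement. This suggests the following scale of optimality conditions.

\begin{definition}
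Let $0\le\eps\le1$. A policy $d\in\mathcal D$ is \emph{$\eps$-stable} for $\beta$ if $J_\beta(u)-J_\beta(d)\le\eps\beta(\mu_u-\mu_d)^2$ for all policies $u$.
\end{definition}

The next lemma shows that it is enough to check this at the vertices. Thus MVPI returns a $1$-stable policy, whereas the $0$-stable policies are the deterministic global optima.

\begin{lemma}\label{lemma_vertex}
Let $0\le\eps\le1$ and $d\in\mathcal V$, and write $\Delta_u=\mu_u-\mu_d$. Suppose that $J_\beta(v)-J_\beta(d)\le\eps\beta\Delta_v^2$ for all $v\in\mathcal V$. Then every $u\in\mathcal Y$ satisfies
\begin{align}
J_\beta(u)-J_\beta(d)&\le\eps\beta\Delta_u^2,\label{eq_v1}\\
J_\beta(u)-J_\beta(d)&\le\beta|\Delta_u|\big(|\Delta_u|-(1-\eps)\delta\big).\label{eq_v2}
\end{align}
\end{lemma}

\begin{proof}
Write $x_u=\sum_v\lambda_vx_v$ as a convex combination of vertices. By (\ref{eq_aux}) with $y=\mu_d$, the quantity $J_\beta(u)-\beta\Delta_u^2$ is linear in $x_u$. Hence
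\[
J_\beta(u)-J_\beta(d)-\beta\Delta_u^2
=\sum_v\lambda_v\big[J_\beta(v)-J_\beta(d)-\beta\Delta_v^2\big]
\le-(1-\eps)\beta\sum_v\lambda_v\Delta_v^2 .
\]
The last sum is at least $\Delta_u^2$ by Jensen's inequality, which gives (\ref{eq_v1}). Since $\Delta_v^2\ge\delta|\Delta_v|$ for every vertex, it is also at least $\delta|\Delta_u|$, which gives (\ref{eq_v2}).
\end{proof}

\begin{lemma}\label{lemma_stable}
Let $d$ be $\eps$-stable for $\beta$, with $\eps<1$. Then $d$ is a local optimum. If also $\eps\beta R<1$, then $d$ is efficient.
\end{lemma}

\begin{proof}
By continuity, all $u$ close to $d$ have $|\Delta_u|\le(1-\eps)\delta$, so (\ref{eq_v2}) gives the first claim. Suppose that $u$ dominates $d$. Then $\Delta_u\ge0$, and $J_\beta(u)-J_\beta(d)$ is positive and at least $\Delta_u$. Stability bounds this difference by $\eps\beta R\Delta_u$. Hence $\Delta_u>0$ and $\eps\beta R\ge1$.
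\end{proof}

\noindent\textbf{Remark~1.} The condition $\eps<1$ is needed. Take one state, two actions with rewards $0$ and $1$, and $\beta=1$. Started at the first action, MVPI meets a tie and stops. Yet playing the second action with probability $\lambda$ gives $J_\beta=\lambda-\lambda(1-\lambda)=\lambda^2$. So Theorem~4 of \citet{Xia20} requires a condition on ties, in line with Proposition~1 of \citet{Hu25}. Our results need no such condition.

\subsection{Performance Difference under a Change of Weight}

For $\alpha\in[0,1]$, define the \emph{score} of a policy and its envelope by
\begin{equation}\label{eq_score}
w(u):=\frac{J_\beta(u)/\beta+\alpha(\mu_u-z_0)^2}{1+\alpha},\qquad
G(z):=\max_{u\in\mathcal Y}\big\{w(u)-(\mu_u-z)^2\big\}.
\end{equation}
For $\alpha=0$ the score is $J_\beta/\beta$. To \emph{probe} $z$ is to compute $G(z)$ together with a vertex that attains it.

\begin{lemma}\label{lemma_weight}
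\emph{(a)} The maximizers in the definition of $G(z)$ are the minimizers of (\ref{eq_aux}) over $\mathcal Y$ for $y=z+\frac1{2\beta}+\alpha(z-z_0)$. Thus a probe costs one auxiliary problem.

\emph{(b)} Suppose that $d\in\mathcal V$ satisfies $w(v)-w(d)\le\frac{\alpha}{1+\alpha}(\mu_v-\mu_d)^2$ for all $v\in\mathcal V$. Then $d$ maximizes $J_{\beta'}$ over $\mathcal Y$, where $1/\beta'=1/\beta+2\alpha(\mu_d-z_0)$.
\end{lemma}

\begin{proof}
Up to terms that do not depend on $u$, expanding the squares gives
\[
(1+\alpha)\big[w(u)-(\mu_u-z)^2\big]=-\sigma_u-\mu_u^2+2y\mu_u .
\]
This proves (a). For (b), put $\Delta_v=\mu_v-\mu_d$. Since $(\mu_v-z_0)^2-(\mu_d-z_0)^2=2(\mu_d-z_0)\Delta_v+\Delta_v^2$, we have
\[
\frac{J_{\beta'}(v)-J_{\beta'}(d)}{\beta'}=(1+\alpha)[w(v)-w(d)]-\alpha\Delta_v^2\le0 .
\]
Lemma~\ref{lemma_vertex}, with the weight $\beta'$ and $\eps=0$, extends this inequality to $\mathcal Y$.
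\end{proof}

Both subsections lead to the same task. We must find a vertex $d$ for which $w(v)-w(d)$ is at most a small multiple of $(\mu_v-\mu_d)^2$ for all vertices $v$.

\section{Optimization Algorithm}\label{section_algo}

Algorithm~\ref{algo1} bisects the interval of means. Before each cut, it probes around the midpoint with a mesh proportional to the distance from the midpoint. The discarded half may well contain the global optimum. However, a policy there can beat the best probe only by the square of the local mesh. That mesh is small compared with the distance to any point of the half that is kept.

\begin{algorithm}[htbp]
\caption{Bisection with probes at all scales.}\label{algo1}
\begin{algorithmic}[1]
\Require $\beta>0$, $\alpha\in[0,1]$, $\eps\in(0,1)$, and a finite set $Z\subset I$, possibly empty
\State set $m=\lceil2/\sqrt\eps\rceil$, $R_k=2^{-k}R$, $I_1=I$, and $L$ as in (\ref{eq_L});
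\State probe every point of $Z$;
\For{$l=1,\dots,L$}
\State let $z_l$ be the midpoint of $I_l$, so that $I_l=[z_l-R_l,z_l+R_l]$;
\State probe $z_l+jR_k/m$ for all integers $j,k$ with $|j|\le m$ and $l\le k\le L$;
\State let $c_l$ maximize $G$ among the points of $I_l$ probed so far;
\State let $I_{l+1}$ be a closed half of $I_l$ that contains $c_l$;
\EndFor
\State \Return the vertex $d$ found by the probe at $c_L$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma_core}
Algorithm~\ref{algo1} makes at most $|Z|+7L^2/\sqrt\eps$ probes. Its output satisfies $w(d)\ge G(z)$ for every $z\in Z$, and
\begin{equation}\label{eq_core}
w(v)-w(d)\le\frac\eps2(\mu_v-\mu_d)^2\qquad\text{for all }v\in\mathcal V .
\end{equation}
\end{lemma}

\begin{proof}
The loop makes at most $(2m+1)L(L+1)/2$ probes, and $2m+1\le7/\sqrt\eps$. This gives the count.

First, we show that $c:=c_L$ is the best of all probes. We have $Z\subset I_1$. All probes of round $l$ lie in $I_l$, and so does $c_{l-1}$ when $l\ge2$. By induction, $c_l$ maximizes $G$ over all points probed up to the end of round $l$. Moreover,
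\begin{equation}\label{eq_wd}
w(d)=G(c)+(\mu_d-c)^2\ge G(c),
\end{equation}
which proves the claim about $Z$.

Second, we show that every $z\in I$ has a probed point $z'$ with
\begin{equation}\label{eq_cover}
|z-z'|\le\frac1m\max\Big\{|z-c|,\ \frac\delta4\Big\}.
\end{equation}
Let $l\le L$ be the largest index with $z\in I_l$. Let $k\in\{l,\dots,L\}$ be the largest index with $|z-z_l|\le R_k$. Round $l$ probes a point within $R_k/(2m)$ of $z$. If $k=L$, then $R_k/2\le\delta/4$ by (\ref{eq_L}). If $k<L$, then also $l<L$, so $z\notin I_{l+1}$ while $c\in I_{l+1}$. Hence $z_l$ lies between $z$ and $c$, and
\[
R_k/2=R_{k+1}<|z-z_l|\le|z-c| .
\]
In both cases (\ref{eq_cover}) holds.

Third, we apply (\ref{eq_cover}) to $z=\mu_v$ for a vertex $v$. By the definition of $G$,
\begin{equation}\label{eq_wv}
w(v)\le G(z')+(\mu_v-z')^2\le G(c)+\frac1{m^2}\max\Big\{|\mu_v-c|,\ \frac\delta4\Big\}^2 .
\end{equation}
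For $v=d$, comparison with (\ref{eq_wd}) gives $m|\mu_d-c|\le\max\{|\mu_d-c|,\delta/4\}$. Since $m\ge2$, this forces $|\mu_d-c|\le\delta/4$.

Now let $v$ be any vertex. If $\mu_v=\mu_d$, then $w(v)\le w(d)$, because $d$ attains $G(c)$. Otherwise $|\mu_v-\mu_d|\ge\delta$, so the maximum in (\ref{eq_wv}) is at most $\frac54|\mu_v-\mu_d|$. Then (\ref{eq_core}) follows from (\ref{eq_wd}), (\ref{eq_wv}) and $25/(16m^2)\le25\eps/64<\eps/2$.
\end{proof}

We can now strengthen the convergence theorem of \citet{Xia20}.

\begin{theorem}\label{thm_main}
Let $\beta>0$, $\eps\in(0,1)$ and $d_0\in\mathcal D$. With $\alpha=0$ and a suitable set $Z$, Algorithm~\ref{algo1} solves at most $8(L^2+SA)/\sqrt\eps$ standard MDPs and returns $d\in\mathcal D$ with the following properties.
\begin{enumerate}
\item[(i)] For every policy $u$,
\[
J_\beta(u)-J_\beta(d)\le\eps\beta\min\{(\mu_u-\mu_d)^2,\ \sigma_u\}.
\]
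\item[(ii)] The policy $d$ is a local optimum, and $J_\beta(d)\ge J_\beta(d_0)$.
\item[(iii)] If $\eps\beta R<1$, then $d$ is efficient.
\end{enumerate}
The running time is $\eps^{-1/2}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Let $Z$ consist of $\mu_{d_0}$ and, for each pair $\rho<\rho'$ of consecutive reward values, the points
\[
\rho+(\rho'-\rho)\frac{j^2}{2m^2}\qquad\text{and}\qquad\rho'-(\rho'-\rho)\frac{j^2}{2m^2},\qquad j=0,\dots,m .
\]
Then $|Z|\le2(m+1)(SA-1)+1\le8SA/\sqrt\eps$, and the count follows from Lemma~\ref{lemma_core}. Every probed point is a rational of polynomial size. An optimal vertex of a linear program can be found in polynomial time \citep{Schrijver86}, which gives the running time.

Here $w=J_\beta/\beta$. By (\ref{eq_core}) and Lemma~\ref{lemma_vertex}, $d$ is $\eps$-stable. Also $w(d)\ge G(\mu_{d_0})\ge w(d_0)$. Together with Lemma~\ref{lemma_stable}, this proves (ii), (iii) and the first bound in (i).

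For the second bound, fix $u$ and let $\rho<\rho'$ be consecutive reward values with $\rho\le\mu_u\le\rho'$. Every reward satisfies $(r-\rho)(r-\rho')\ge0$. Averaging with respect to $x_u$ gives
\[
\sigma_u\ge(\mu_u-\rho)(\rho'-\mu_u).
\]
Put $b=\rho'-\rho$. By symmetry we may assume that $\mu_u=\rho+bs^2/2$ with $s\in[0,1]$, so that $\sigma_u\ge b^2s^2/4$. Take $j=\lfloor ms\rfloor$ and $z=\rho+bj^2/(2m^2)\in Z$. Then
\[
0\le\mu_u-z=\frac b2\Big(s-\frac jm\Big)\Big(s+\frac jm\Big)\le\frac{bs}m ,
\]
and so $(\mu_u-z)^2\le4\sigma_u/m^2\le\eps\sigma_u$. Therefore $w(u)\le G(z)+\eps\sigma_u\le w(d)+\eps\sigma_u$.
\end{proof}

In particular, $J_\beta(d)\ge\max_uJ_{(1+\eps)\beta}(u)$, whatever the scale of the rewards. With $\alpha>0$, the same algorithm removes the square term altogether.

\begin{theorem}\label{thm_global}
Let $\beta>0$ and $\eps\in(0,1)$. With $\alpha=\eps$ and $Z=\emptyset$, Algorithm~\ref{algo1} solves at most $7L^2/\sqrt\eps$ standard MDPs. It returns $d\in\mathcal D$ that is a global optimum for the weight $\beta'$ given by
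\[
\frac1{\beta'}=\frac1\beta+2\eps(\mu_d-\underline r)\ \in\ \Big[\frac1\beta,\ \frac1\beta+2\eps R\Big].
\]
In particular, $d$ is efficient. The running time is $\eps^{-1/2}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Since $\eps/2\le\eps/(1+\eps)$, inequality (\ref{eq_core}) implies the hypothesis of Lemma~\ref{lemma_weight}(b). So $d$ is a global optimum for $\beta'$. A policy that dominates $d$ would have a larger value of $J_{\beta'}$, so $d$ is efficient. The count and the running time follow as in Theorem~\ref{thm_main}.
\end{proof}

\noindent\textbf{Remark~2.} Given $\eta>0$, take $\eps=\min\{1/2,\eta/(2\beta R)\}$. Theorem~\ref{thm_global} then finds a weight in $[\beta/(1+\eta),\beta]$ and an exact global optimum for it. It solves $O(L^2\sqrt{1+\beta R/\eta})$ standard MDPs, compared with the bound $2A^S+1$ of \citet{XiaMa23} for the weight $\beta$ itself. This count depends on the numerical value of $\beta R/\eta$.

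\medskip
\noindent\textbf{Remark~3.} No tolerance is involved if risk aversion is stated relative to the mean. Suppose that $\underline r>0$, and let $\gamma>1$ be a coefficient of relative risk aversion. Take $\beta=\gamma/(2\underline r)$ and $\eps=1/\gamma$. After at most $7\sqrt\gamma\,L^2$ standard MDPs we obtain a policy $d$ that is a global optimum for its own weight $\beta'=\gamma/(2\mu_d)$.

\medskip
We next turn to the constrained problem studied by \citet{Sobel94} and \citet{Chung94}. Here exact efficiency can be combined with a relative error bound, at a cost that does not involve the numerical size of the data.

\begin{theorem}\label{thm_markowitz}
Let $\mu_0\le\max_u\mu_u$ and $\eps\in(0,1)$, and put $\sigma^*=\min\{\sigma_u:\mu_u\ge\mu_0\}$. An efficient policy with mean at least $\mu_0$ and variance at most $(1+\eps)\sigma^*$ can be computed deterministically, in time $\eps^{-1/2}$ times a polynomial in the input size.
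\end{theorem}

\begin{proof}
Call $u$ \emph{feasible} if $\mu_u\ge\mu_0$. For each reward value $y$, minimize (\ref{eq_aux}) over the feasible policies by linear programming. Let $\bar\sigma$ be the smallest result. Every policy $u$ has a reward value within $\sqrt{\sigma_u}$ of its mean, so $\sigma^*\le\bar\sigma\le2\sigma^*$.

If $\bar\sigma=0$, return a minimizer for the largest $y$ that gives zero. It has mean $y$ and variance zero. The mean of any policy of variance zero is a reward value, so no policy dominates it.

Otherwise, choose an integer power $s$ of two with $2\bar\sigma\le s^2<8\bar\sigma$. Consider the cells $[\mu_0+js,\mu_0+(j+1)s]$ for integers $j\ge0$. Keep those that are within distance $s$ of a reward value and contain the mean of some policy. List them from left to right as $B_1,\dots,B_N$. Then $N\le4SA$, and every feasible policy of variance at most $s^2$ has its mean in a listed cell. Put
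\[
\eps'=\frac{\eps}{512\,SA},\qquad \tau=4\eps's^2\le64\,\eps'\sigma^* .
\]

For each $k$, run Algorithm~\ref{algo1} on $\mathcal Y=\{u:\mu_u\in B_k\}$ and $I=B_k$, with accuracy $\eps'$, $\alpha=\eps'$, $1/\beta=2\eps's$ and $Z=\emptyset$. The polytope $\mathcal Y$ has a rational description of polynomial size, so Cramer's rule again gives a valid $\delta$ of polynomial size. The $N$ runs therefore take the stated time. By Lemmas~\ref{lemma_core} and~\ref{lemma_weight}(b), the output $u_k$ maximizes $J_{\beta'}$ over $\mathcal Y$ for some $\beta'$ with $0<1/\beta'\le4\eps's$. Hence no policy with mean in $B_k$ dominates $u_k$, and
\begin{equation}\label{eq_cell}
\sigma_{u_k}\le\sigma_u+s/\beta'\le\sigma_u+\tau\qquad\text{whenever }\mu_u\in B_k .
\end{equation}

Return $u_i$, where $i$ minimizes $\sigma_{u_k}-2k\tau$ over $k$. Applying (\ref{eq_cell}) to a feasible policy of variance $\sigma^*$ gives
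\[
\sigma_{u_i}\le\sigma^*+\tau+2(N-1)\tau\le\sigma^*+512\,SA\,\eps'\sigma^*=(1+\eps)\sigma^*\le s^2 .
\]
Suppose that $u$ dominates $u_i$. Then $u$ is feasible and $\sigma_u\le s^2$, so $\mu_u\in B_k$ for some $k$. We have $\mu_u\notin B_i$ and $\mu_u\ge\mu_{u_i}$, so $k>i$. By (\ref{eq_cell}) and the choice of $i$,
\[
\sigma_u\ge\sigma_{u_k}-\tau\ge\sigma_{u_i}+\tau>\sigma_{u_i},
\]
a contradiction. Thus $u_i$ is efficient.
\end{proof}

\section{Analytical Examples}\label{section_example}

In this section, we compare the two algorithms on models that can be solved in closed form. They are ladders of choosing and averaging states, as used for other lower bounds by \citet{Melekopoglou94} and \citet{Kaul26}. The probabilities are chosen so that the ladder carries out the approximation of a parabola by repeated folding, in the manner of \citet{Yarotsky17}.

\subsection{Shortcut Not Allowed}

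Fix $n\ge2$, and put $\ell=4-2^{1-n}$, $\kappa=2^{-n}/\ell$ and $\omega_k=\kappa8^{-k}/2$. The $S=2n+4$ states are $o$, $e$, and $k^+,k^-$ for $0\le k\le n$. The reward is $1$ at $0^+$, $-1$ at $0^-$, and $0$ elsewhere. There are two actions, and the transitions are as follows, for $0\le k<n$.
\begin{itemize}
\item The state $o$ moves to $n^+$ and $n^-$ with probability $1/2$ each.
\item The state $(k+1)^-$ moves to $k^+$ and $k^-$ with probability $1/4$ each, and otherwise to $e$.
\item At $(k+1)^+$, the action selects $k^+$ or $k^-$. The chain moves to the selected state with probability $1/2$, to $0^+$ and $0^-$ with a further probability $\omega_k/2$ each, and otherwise to $e$.
\item The \emph{terminal} states $0^+$, $0^-$ and $e$ move to $o$.
\end{itemize}
Under every policy the chain is irreducible and has cycles of lengths $3$ and $4$, so Assumption~\ref{assumption1} holds. The mean return time to $o$ is $2+\sum_{j=0}^{n-1}2^{-j}=\ell$. From every state, $o$ is reached in fewer than four steps on average. Let
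\[
\Gamma=\Big\{\kappa\sum_{j=1}^n\pm2^{-j}\Big\}\subset(-\kappa,\kappa).
\]
This is a symmetric set of $2^n$ points with equal spacing $h=2^{1-n}\kappa$.

\begin{lemma}\label{lemma_ladder}
Put $C=\kappa+\kappa^2(1-4^{-n})/3$. The optimal cost of $\mathcal M(y)$ is
\[
F(y)=C+\dist(y,\Gamma)^2 .
\]
Every policy has variance at least $C$ and mean in $[\min\Gamma,\max\Gamma]$. Every point of $\Gamma$ is the mean of a deterministic policy of variance $C$.
\end{lemma}

\begin{proof}
Let $Y$ be the reward at the first terminal state reached, and let $V(i)$ be the largest expected value of $2yY-Y^2$ from state $i$. No state is repeated within a cycle, so $V$ is given by backward induction. By the renewal-reward theorem, $F(y)=y^2-V(o)/\ell$.

Put $D_k=V(k^+)-V(k^-)$ and $M_k=[V(k^+)+V(k^-)]/2$. Then $D_0=4y$, $M_0=-1$, $V(e)=0$ and $V(o)=M_n$. The transitions give
\[
V((k+1)^+)=\tfrac12M_k+\tfrac14|D_k|-\omega_k,\qquad V((k+1)^-)=\tfrac12M_k .
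\]
Define $s_0=y/\kappa$ and $s_{k+1}=|s_k|-2^{-k-1}$. By induction, $D_k=4^{1-k}\kappa s_k$. Consequently,
\[
2^{k+1}M_{k+1}-2^kM_k=\kappa\big(2^{-k}|s_k|-4^{-k}/2\big)=\kappa\big(s_k^2-s_{k+1}^2-4^{-k-1}\big).
\]
Summing over $k$ and using $V(o)/\ell=\kappa2^nM_n$, we obtain $F(y)=C+\kappa^2s_n^2$.

Let $\Gamma_k=\{\sum_{j=k+1}^n\pm2^{-j}\}$, so that $\Gamma_n=\{0\}$. For $k<n$, this set is symmetric and its positive part is $2^{-k-1}+\Gamma_{k+1}$. Hence $\dist(s_k,\Gamma_k)=\dist(s_{k+1},\Gamma_{k+1})$, and so $\kappa|s_n|=\dist(y,\Gamma)$. This proves the formula for $F$.

Every policy satisfies $\sigma_u+(\mu_u-y)^2\ge F(y)$ for all $y$. Taking $y=\mu_u$ gives the bound on the variance, and letting $y\to\pm\infty$ gives the bounds on the mean. Near $\xi\in\Gamma$ we have $F(y)=C+(y-\xi)^2$. Some deterministic policy is optimal at infinitely many such $y$, so it has mean $\xi$ and variance $C$.
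\end{proof}

\begin{theorem}\label{thm_slow}
Let $\beta=1/(2h)$, and start MVPI at a deterministic policy with mean $\min\Gamma$ and variance $C$. Then MVPI changes its policy at least $2^{n-1}=2^{S/2-3}$ times.
\end{theorem}

\begin{proof}
Let $d$ be the final policy, and suppose that $\mu_d<\max\Gamma$. By Lemma~\ref{lemma_ladder}, some $v\in\mathcal D$ of variance $C$ has $\Delta:=\mu_v-\mu_d\in(0,h]$. Then $J_\beta(v)-J_\beta(d)\ge\Delta>\beta\Delta^2$, which contradicts the $1$-stability of $d$. So $\mu_d=\max\Gamma$.

Let $\Delta_1,\dots,\Delta_T$ be the successive changes of the mean. Their sum is $H=(2^n-1)h$. The total gain in $J_\beta$ is at most $H$, since $\sigma_d\ge C$. By (\ref{eq_step}) and the Cauchy--Schwarz inequality,
\[
H\ge\beta\sum_{l=1}^T\Delta_l^2\ge\beta H^2/T .
\]
Thus the integer $T$ is at least $\beta H=(2^n-1)/2$.
\end{proof}

\noindent\textbf{Remark~4.} Classical policy iteration is strongly polynomial when mean hitting times to a fixed state are bounded \citep{Akian13}. So every auxiliary problem here is easy, and the delay comes from the way MVPI moves the mean. The proof applies equally if each auxiliary problem is solved completely before the mean is updated, because (\ref{eq_step}) still holds. In contrast, we show below that one can take $L\le2n+6$. Theorem~\ref{thm_main} with $\eps=1/2$ then needs only $O(n^2)$ standard MDPs.

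\subsection{Shortcut Allowed}

We now change the second action at $o$ into a \emph{shortcut} with parameters $(\xi,\zeta)$, where $|\xi|\le\zeta\le1/2$. With probability $2/(\ell+2)$ it behaves as before. Otherwise it moves to $0^+$, $0^-$ and $e$ with conditional probabilities $\zeta+\xi$, $\zeta-\xi$ and $1-2\zeta$. Assumption~\ref{assumption1} still holds.

Under the shortcut, each of the two kinds of cycle takes half of the time. Switching to it therefore replaces the mean and second moment of the reward by their averages with $\xi$ and $\zeta$, respectively. The cost (\ref{eq_aux}) is replaced by its average with
\[
\phi(y)=y^2-2\xi y+\zeta .
\]
So if $\phi(y)>F(y)$, the optimal policies of $\mathcal M(y)$ are exactly those that avoid the shortcut and have cost $F(y)$.

Under a deterministic policy, the expected value of $Y$ from $k^\pm$ is a multiple of $4^{-k}$, by induction on $k$. The mean without the shortcut is thus a multiple of $4^{-n}/(2\ell)=h/4$. If $\xi\in\Gamma\cup\{0\}$, all means of deterministic policies are multiples of $h/8$. We may take $\delta=h/8$, and then $L\le2n+6$, because $R=2$ and $h>2^{-2n-1}$.

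An \emph{oracle method} is a deterministic algorithm that is given the states, the actions, the rewards, $\beta$, $\eps$ and $\delta$. It learns about the transitions only through calls. In a call it submits $y$, and it receives the lexicographically first optimal deterministic policy of $\mathcal M(y)$, with its mean and variance. Algorithm~\ref{algo1} and the global algorithm of \citet{XiaMa23} can be run in this way.

\begin{theorem}\label{thm_lower}
Let $2^{-n}\le\eps\le1/144$. Every oracle method that always returns an $\eps$-stable policy makes at least $n/(72\sqrt\eps)$ calls on some model with $2n+4$ states, two actions and $L\le2n+6$.
\end{theorem}

\begin{proof}
Run the method with $\beta=16/h^2$ and $\delta=h/8$ on the model with $(\xi,\zeta)=(0,1/2)$. Here $F(y)\le C+\kappa^2+y^2<\phi(y)$ for all $y$, so the shortcut is never optimal. The output $d$ is $1$-stable. By Lemma~\ref{lemma_weight}(a) with $\alpha=0$, it is therefore optimal for $\mathcal M(\mu_d+1/(2\beta))$, and it avoids the shortcut. Put $K=\lfloor1/(12\sqrt\eps)\rfloor\ge1/(24\sqrt\eps)$.

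First, we claim that some call lies in $(\xi-b,\xi+b)$ whenever
\begin{equation}\label{eq_hide}
b>0,\qquad \xi,\ \xi-b,\ \xi+b\in\Gamma,\qquad|\xi-\mu_d|\le4Kb .
\end{equation}
Suppose not, and consider the model with parameters $\xi$ and $\zeta=C+\xi^2-b^2/2$. They are admissible, since $|\xi|\le\kappa-b\le\zeta\le C+\kappa^2<1/2$. For $|y-\xi|\ge b$ we have
\[
F(y)\le C+(|y-\xi|-b)^2\le C+(y-\xi)^2-b^2<\phi(y).
\]
So the method receives the same answers and again returns $d$, which has the same mean and variance as before. Take a policy of mean $\xi$ and variance $C$ from Lemma~\ref{lemma_ladder}, and switch it to the shortcut. The resulting policy $u$ has mean $\xi$ and variance $C-b^2/4$. Since $b\ge h$,
\[
\frac{J_\beta(u)-J_\beta(d)}\beta\ge\frac{b^2}4-\frac2\beta\ge\frac{b^2}8>\frac{b^2}9\ge\eps(4Kb)^2\ge\eps(\mu_u-\mu_d)^2 .
\]
Thus $d$ is not $\eps$-stable in the new model. This contradiction proves the claim.

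Second, we count disjoint intervals that satisfy (\ref{eq_hide}). By symmetry, assume that $\mu_d\ge0$. Let $x$ be the largest point of $\Gamma$ with $x\le\mu_d$. Then $\mu_d-x<h$ and $x-\min\Gamma\ge2^{n-2}h$. For each integer $j$ with $0\le j\le n/2-1$, put $b=2^jh$ and divide $[x-4Kb,\,x-2Kb]$ into $K$ intervals of length $2b$. Since $\eps\ge2^{-n}$, we have $4Kb\le2^nh/6$. Hence all endpoints and midpoints of these intervals belong to $\Gamma$. Each midpoint is within $4Kb-b+h\le4Kb$ of $\mu_d$. The intervals have disjoint interiors, and there are $K\lfloor n/2\rfloor\ge n/(72\sqrt\eps)$ of them.
\end{proof}

\section{Discussion and Conclusion}\label{section_conclusion}

The square term in the difference formula is what separates the stopping rule of MVPI from global optimality. We have shown that it can be multiplied by any $\eps\in(0,1)$ at the cost of $O(L^2/\sqrt\eps)$ standard MDPs, for every ergodic model and every weight. At the prescribed weight, this gives an exact local optimum with a global error bound. After a controlled change of the weight, it gives an exact global optimum. Under a mean constraint, it gives an exactly efficient policy of nearly minimal variance. MVPI itself may need exponentially many steps to reach even the case $\eps=1$.

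Some questions remain. For oracle methods, the cost of $\eps$-stability lies between $\Omega(L/\sqrt\eps)$ and $O(L^2/\sqrt\eps)$ in the range of Theorem~\ref{thm_lower}, and we do not know the correct dependence on $L$. It would also be useful to replace $L$ by a polynomial in $S$ and $A$, using the transition structure. Finally, our exact statements assume a known model, and their analogues for a model estimated from sample paths are still to be found.

\end{document}
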